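\documentclass{article}

\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{Lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{A short proof of benign overfitting without concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Shang's estimation and prediction bounds for the minimum-norm interpolant under the weak small-ball assumption. Both come from one lemma, which computes a Gaussian integral in two ways and takes the place of nets and empirical process bounds. The original statement needs two repairs: one constant is not a real number, and its condition on the spectrum is never met. We prove the bounds with an explicit constant, under a condition that is necessary up to a constant factor.
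\end{abstract}

\section{Introduction}

A predictor that fits noisy data exactly can still predict well. This was observed for neural networks in \cite{zhang}, and linear regression has become the basic model for explaining it. Error bounds for the minimum-norm interpolant in terms of effective ranks were obtained in \cite{bllt,cl,tb} for gaussian and sub-gaussian inputs.

Shang \cite[Theorem 3.1]{shang} proposed that a small-ball assumption can replace light tails. The estimation bound there goes through restricted invertibility, the coordinate small-ball estimate of \cite{mp}, a net, and an upper bound on the operator norm. The prediction bound goes through localization and the bounds of \cite{men} on quadratic and multiplier processes.

We use none of these steps. Lemma \ref{lem_avg} turns a bound for each fixed vector into a uniform bound, using only second moments. Applied to the transposed design matrix it gives the estimation error, and applied to the design matrix it gives the prediction error. The only non-elementary ingredient in the proof of Theorem \ref{thm_main} is Young's convolution inequality with its sharp constant. The bounds of \cite{shang} are recovered in Corollary \ref{cor_shang}, after which we list the differences from the printed statement.

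Apart from \cite{shang}, the nearest result is that of Chinot, L\"offler and van de Geer \cite[Theorem 2.1]{clg}. Using the small-ball method of \cite{km}, they bound the prediction error in terms of the norm of the interpolated noise, and they control that norm for gaussian inputs. Thus Lemma \ref{lem_pred} is known in substance, and only its proof is different. Lemma \ref{lem_avg} is related to the PAC-Bayesian smoothing of Oliveira \cite{oli} and Mourtada \cite{mou}. For independent columns it does the job of the random rounding net of Livshyts \cite[Theorem 3]{liv}, which also gets exponential probability from low moments. Our use of Young's inequality is taken from Bobkov and Chistyakov \cite{bc}. Finer rates for heavy-tailed inputs, under additional moment and independence assumptions, are in \cite{ls,alss}.

\subsection{Background and notation}

Let $X=\Sigma^{1/2}Z\in\R^p$, where $Z$ is isotropic, so $\E ZZ^T=I$. For $1\le N<p$ we observe independent copies $X_i=\Sigma^{1/2}Z_i$ of $X$ and responses $Y_i=\langle X_i,\alpha^*\rangle+\xi_i$, $i\le N$. The $\xi_i$ are i.i.d.\ sub-gaussian, with
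\[
\sigma=\|\xi_1\|_{\psi_2}=\inf\{s>0:\ \E\exp(\xi_1^2/s^2)\le2\}.
\]
The matrix $\X$ has rows $X_i^T$, and $\mathbf Y=(Y_i)$, $\xi=(\xi_i)$. The estimator is $\hat\alpha=\X^\dagger\mathbf Y$. When $\X$ has rank $N$, it is the interpolant of least Euclidean norm.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|v\|_\Sigma=\|\Sigma^{1/2}v\|$, and $s_{\min}(\X)=\min\{\|\X^Tu\|:u\in\R^N,\ \|u\|=1\}$. Our hypotheses are invariant under rotations, so we take $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_p)\neq0$ with $\lambda_1\ge\dots\ge\lambda_p$. Put $\bar\lambda=\tr(\Sigma)/p$. The spectrum enters through the effective dimension
\[
\cN(t)=\sum_{j=1}^p\min\{\lambda_j/t,\,1\},\qquad t>0 .
\]
This function is continuous and nonincreasing, while $t\,\cN(t)$ is nondecreasing and at most $\tr(\Sigma)$. In terms of the effective rank of \cite{bllt}, $\cN(\lambda_{k+1})=k+r_k(\Sigma)$.

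\subsection{Structure of this paper}

The tools are collected in Section \ref{sec_prelim} and the results are stated in Section \ref{sec_main}. Sections \ref{sec_est} and \ref{sec_pred} prove the estimation and prediction bounds. Section \ref{sec_disc}, which the proofs do not use, explains why the original statement had to be repaired.

\section{Preliminaries}\label{sec_prelim}

\subsection{Gaussian Averaging}

\begin{Lemma}[From fixed vectors to all vectors]\label{lem_avg}
Let $A$ be a random matrix whose rows, or whose columns, are $N$ independent vectors $A_i$ with $\E\|A_i\|^2\le a$. Let $B\ne0$ be a fixed matrix with as many columns as $A$, and let $R>0$. The event
\[
\Omega=\{\exists x:\ \|Bx\|\ge1,\ \|x\|^2+\|Ax\|^2\le R^2\}
\]
satisfies
\[
\PP(\Omega)^2\le\sqrt2\,e^{R^2}(1+a)^{N/2}\sup_{\|Bx\|\ge1}\E e^{-\|Ax\|^2/2}.
\]
\end{Lemma}

\begin{proof}
Let $g$ be a standard gaussian vector independent of $A$, and put $M=I+A^TA$. By a linear change of variables,
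\[
\Phi:=\E_g\Big[e^{-\|Ag\|^2/2}\,\mathbf 1_{\{\|Bg\|\ge1\}}\Big]=(\det M)^{-1/2}\,\PP_g\{\|BM^{-1/2}g\|\ge1\}.
\]
The first expression and Fubini's theorem show that $\E\Phi$ is at most the supremum in the statement.

On $\Omega$, testing on $M^{1/2}x$ gives $\|BM^{-1/2}\|\ge1/R$. Hence $\|BM^{-1/2}g\|\ge|\langle g,w\rangle|/R$ for a unit vector $w$ depending only on $A$. Since $(R+s)^2/2\le R^2+s^2$, on $\Omega$ we have
\[
(\det M)^{1/2}\,\Phi\ge\frac{2}{\sqrt{2\pi}}\int_0^\infty e^{-(R+s)^2/2}\,ds\ge\frac{e^{-R^2}}{\sqrt2}.
\]
Take square roots, then expectations, and apply Cauchy--Schwarz:
\[
\PP(\Omega)^2\le\sqrt2\,e^{R^2}\;\E\big[(\det M)^{1/2}\big]\;\E\Phi .
\]
Finally, $\det(I+A^TA)=\det(I+AA^T)$, so in both cases Hadamard's inequality gives $\det M\le\prod_i(1+\|A_i\|^2)$. By independence and Jensen's inequality, $\E[(\det M)^{1/2}]\le(1+a)^{N/2}$.
\end{proof}

\subsection{Small Ball Assumption}

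\begin{definition}[{\cite[Assumption 1.2]{mp}}]
Let $\cL,\kappa>0$ with $\cL\kappa<1$. The vector $Z$ satisfies the weak small-ball assumption (wSBA) if
\[
\PP\{\|PZ-z\|\le\kappa\sqrt k\}\le(\cL\kappa)^k
\]
for all $z\in\R^p$ and all orthogonal projections $P$ of rank $k$, $1\le k\le p-1$.
\end{definition}

The inequality $\cL\kappa<1$ is left implicit in \cite{shang}; without it the assumption says nothing. To pass from one vector to a sum of independent copies we use the following classical result.

\begin{Lemma}[Sharp Young inequality \cite{beck,bl}]\label{lem_young}
Put $b(t)=t^t/(1-t)^{1-t}$. Let $\theta_1,\dots,\theta_n>0$ have sum $\theta<1$. For nonnegative measurable functions $f_i$ on $\R^m$,
\[
b(\theta)^{m/2}\,\|f_1*\dots*f_n\|_{1/(1-\theta)}\le\prod_{i=1}^n b(\theta_i)^{m/2}\,\|f_i\|_{1/(1-\theta_i)} .
\]
\end{Lemma}

It is usually stated for $n=2$, and the general case follows by induction.

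\section{Main Result}\label{sec_main}

\begin{thm}\label{thm_main}
Let $Z$ be isotropic and satisfy the wSBA. There are an integer $K\ge4$ and a number $\beta\in(0,1)$, depending only on $\cL,\kappa$, with the following property. Suppose that $\cN(\tau)>KN$, and let
\[
\rho\ge\|\alpha^*\|+\sigma/\sqrt\tau,\qquad t^*=\min\{t>0:\ \cN(t)\le\beta^2N\}.
\]
\begin{enumerate}
\item[(i)] With probability at least $1-e^{-N}$, $\hat\alpha$ interpolates the data and $\|\hat\alpha-\alpha^*\|\le\rho$.
\item[(ii)] With probability at least $1-e^{-N}-2e^{-\beta N}$, in addition $\|\hat\alpha-\alpha^*\|_\Sigma\le\rho\sqrt{t^*}$.
\end{enumerate}
\end{thm}

We now recall the parameters of \cite{shang}. The estimation radius is
\begin{equation}\label{eq_rho}
\rho=\|\alpha^*\|+C\sigma\sqrt{p/\tr(\Sigma)} .
\end{equation}
Regard $H_{r,\rho}=\{v:\|v\|\le\rho,\ \|v\|_\Sigma\le r\}$ as a class of linear functions of $X$. Let $d_q$ be its $L_q$ diameter, for a fixed $q\ge2$, and let $\tilde\Lambda$ be the complexity of \cite[Definition 1.7]{men}, recalled in Section \ref{sec_pred}. The prediction radius is $r^*=r_1^*+r_2^*$, where
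\[
r_1^*=\inf\{r>0:\tilde\Lambda(H_{r,\rho})\le\sqrt{\zeta_1p}\;r\},\qquad
r_2^*=\inf\{r>0:d_q(H_{r,\rho})\le\zeta_2r\}.
\]

\begin{cor}[Theorem 3.1 of \cite{shang}, repaired]\label{cor_shang}
Let $Z$ be isotropic and satisfy the wSBA, let $\rho$ be given by \eqref{eq_rho} with any $C\ge1$, and suppose that
\begin{equation}\label{eq_cond}
\cN(\bar\lambda)>KN .
\end{equation}
\begin{enumerate}
\item[(a)] If $\zeta_2<1$, then for any $\zeta_1>0$, with probability at least $1-e^{-N}$,
\[
\|\hat\alpha-\alpha^*\|\le\rho,\qquad\|\Sigma^{1/2}(\hat\alpha-\alpha^*)\|\le r^*.
\]
\item[(b)] If $\zeta_1\le c\beta^2N/p$, where $c>0$ is an absolute constant, the same bounds hold with $r_1^*$ in place of $r^*$, with probability at least $1-e^{-N}-2e^{-\beta N}$.
\end{enumerate}
\end{cor}

This compares with the printed statement as follows.
\begin{itemize}
\item The constant $C$ is printed as $\varepsilon^{-1}\sqrt{2/(3c_0(1-c_0)-1)}$, whose radicand is negative for every $c_0$. We use the form \eqref{eq_rho}, in which the bound is restated in \cite[Theorem 4.1]{shang}.
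\item The printed probability is $1-e^{-\nu}-e^{-cN}$, where $\nu$ is defined through a condition on the spectrum, \cite[(3.2)]{shang}. That condition never holds, so no case is lost in replacing it by \eqref{eq_cond}. Condition \eqref{eq_cond} holds when the effective rank used in \cite{shang} exceeds $2KN$, and it is necessary up to the value of $K$. These three claims are proved in Subsection \ref{sub_cond}.
\item The proof in \cite{shang} takes $\zeta_1,\zeta_2$ to be small constants, which is case (a). There $r^*$ turns out to be large, and (b) is the more informative bound. The factor $N/p$ in (b) cannot be removed; see Subsection \ref{sub_p}.
\item We do not need the assumption \cite[(3.1)]{shang} on the diagonal of $\Sigma$, any moment of $Z$ above the second, or independence between noise and design.
\end{itemize}

\subsection{Example}\label{sub_ex}

Take the spectrum $\lambda_j=e^{-j}+\varepsilon$ studied in \cite{bllt,shang}, with $p\varepsilon\ge1$. Then $\varepsilon\le\bar\lambda\le2\varepsilon$, so $\cN(\bar\lambda)\ge p/2$ and \eqref{eq_cond} holds once $p>2KN$. Since $t^*\le\tr(\Sigma)/(\beta^2N)$, Theorem \ref{thm_main} gives, with probability at least $1-3e^{-\beta N}$,
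\[
\|\hat\alpha-\alpha^*\|\le\|\alpha^*\|+\frac{\sigma}{\sqrt\varepsilon},\qquad
\|\hat\alpha-\alpha^*\|_\Sigma^2\le\frac{4p}{\beta^2N}\big(\varepsilon\|\alpha^*\|^2+\sigma^2\big).
\]
In the regime of \cite{shang}, where $p\asymp N\log(1/\varepsilon)$ and $\sigma^2\lesssim\varepsilon\|\alpha^*\|^2$, the last bound is of order $\varepsilon\log(1/\varepsilon)\|\alpha^*\|^2$.

\section{Estimation Error}\label{sec_est}

The estimation bound reduces to the following lemma.

\begin{Lemma}[Smallest singular value]\label{lem_smin}
There is an integer $K\ge4$, depending only on $\cL,\kappa$, such that $\cN(\tau)>KN$ implies
\[
\PP\{s_{\min}(\X)\le2\sqrt{\tau N}\}\le e^{-2N}.
\]
\end{Lemma}

\begin{proof}[Proof of Theorem \ref{thm_main}(i)]
Markov's inequality applied to $\exp(\|\xi\|^2/\sigma^2)$ gives $\PP\{\|\xi\|>2\sigma\sqrt N\}\le2^Ne^{-4N}\le e^{-3N}$; this is trivial if $\sigma=0$. So with probability at least $1-e^{-2N}-e^{-3N}\ge1-e^{-N}$,
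\begin{equation}\label{eq_event}
s_{\min}(\X)>2\sqrt{\tau N}\qquad\text{and}\qquad\|\xi\|\le2\sigma\sqrt N .
\end{equation}
On this event $\X$ has rank $N$. Since $I-\X^\dagger\X$ is an orthogonal projection,
\[
\|\hat\alpha-\alpha^*\|=\|(\X^\dagger\X-I)\alpha^*+\X^\dagger\xi\|\le\|\alpha^*\|+\frac{\|\xi\|}{s_{\min}(\X)}\le\rho.\qedhere
\]
\end{proof}

To prove Lemma \ref{lem_smin}, we treat one fixed combination of the rows and then apply Lemma \ref{lem_avg}.

\subsection{Small ball estimate for a weighted sum}

\begin{Lemma}\label{lem_sum}
There are $C_1,c_1>0$, depending only on $\cL,\kappa$, such that for every orthogonal projection $P$ of rank $m$, $1\le m\le p-1$, and every $u\in\R^N$ with $\|u\|\ge1$, the vector $W=\sum_iu_iPZ_i$ satisfies
\[
\E e^{-\|W\|^2/2}\le C_1e^{-c_1m}.
\]
\end{Lemma}

We smooth the summands to obtain bounded densities, a standard device (see \cite{rv}), and then follow the computation of \cite{bc}.

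\begin{proof}
By scaling we may assume $\|u\|=1$, and we discard the indices with $u_i=0$. Identify the range of $P$ with $\R^m$. Fix $\theta\in(0,1)$ with $\cL\kappa\le e^{-2\theta}$. Let $Q$ be the centered ball of radius $\kappa\sqrt m$, and let $U_i$ be uniform on $Q$, independent of each other and of the $Z_i$. The wSBA says that $PZ_i+U_i$ has density at most $h=e^{-2\theta m}/\vol(Q)$.

Put $\theta_i=\theta u_i^2$. The density $f_i$ of $u_i(PZ_i+U_i)$ satisfies
\[
\|f_i\|_{1/(1-\theta_i)}\le\|f_i\|_\infty^{\theta_i}\le(h|u_i|^{-m})^{\theta_i}.
\]
From $t\le-\log(1-t)\le t/(1-t)$ we get $e^{-t^2}(et)^t\le b(t)\le(et)^t$. By Lemma \ref{lem_young}, the density $f$ of $S=W+\sum_iu_iU_i$ therefore satisfies
\[
\|f\|_{1/(1-\theta)}\le e^{\theta^2m/2}(e\theta)^{-\theta m/2}\prod_i(e\theta u_i^2)^{\theta_im/2}(h|u_i|^{-m})^{\theta_i}=e^{\theta^2m/2}h^\theta .
\]
H\"older's inequality now gives
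\[
\PP\{S\in e^\theta Q\}\le e^{\theta^2m/2}\big(h\,e^{\theta m}\vol(Q)\big)^\theta=e^{-\theta^2m/2}.
\]
The $U_i$ are centered. So on the event $\|W\|^2\le\theta\kappa^2m$ we have $\E_U\|S\|^2\le(1+\theta)\kappa^2m\le e^\theta\kappa^2m$, and Markov's inequality gives $\PP_U\{S\in e^\theta Q\}\ge1-e^{-\theta}$. This event thus has probability at most $e^{-\theta^2m/2}/(1-e^{-\theta})$. Outside it, $e^{-\|W\|^2/2}\le e^{-\theta\kappa^2m/2}$.
\end{proof}

\subsection{Lower bound of smallest singular value}

\begin{proof}[Proof of Lemma \ref{lem_smin}]
Put $m=KN$, so that $m<\cN(\tau)\le p$. Let $D$ be the diagonal matrix with entries $\frac{m}{\cN(\tau)}\min\{\lambda_j/\tau,1\}$, and note that $D\preceq\Sigma/\tau$. Its diagonal lies in the polytope $\{y\in[0,1]^p:\sum_jy_j=m\}$, whose vertices are $0$--$1$ vectors because $m$ is an integer. Hence $D$ is a convex combination of coordinate projections of rank $m$. By convexity of the exponential and Lemma \ref{lem_sum},
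\[
\E\exp\Big(-\tfrac12\Big\|\sum_iu_iD^{1/2}Z_i\Big\|^2\Big)\le C_1e^{-c_1KN}\qquad\text{whenever }\|u\|\ge1 .
\]
Apply Lemma \ref{lem_avg} to the matrix $A$ with columns $D^{1/2}Z_i/\sqrt N$, with $B=I_N/\sqrt N$, $a=K$ and $R^2=5N$. If a unit vector $u$ has $\|\X^Tu\|^2\le4\tau N$, then $x=\sqrt N\,u$ satisfies $\|Bx\|=1$, $\|x\|^2=N$ and $\|Ax\|^2\le\|\X^Tu\|^2/\tau\le4N$. Therefore
\[
\PP\{s_{\min}(\X)\le2\sqrt{\tau N}\}^2\le\sqrt2\,C_1\big(e^5\sqrt{1+K}\,e^{-c_1K}\big)^N .
\]
For $K$ large in terms of $C_1,c_1$, the right side is at most $e^{-4N}$ for every $N\ge1$.
\end{proof}

\section{Prediction error}\label{sec_pred}

We now apply Lemma \ref{lem_avg} to the rows. Fix $\beta\in(0,1)$ with
\[
\cL\kappa+(1-\cL\kappa)e^{-\kappa^2/2}\le e^{-6\beta}.
\]

\begin{Lemma}\label{lem_pred}
If $\cN(t)\le\beta^2N$, then with probability at least $1-2e^{-\beta N}$,
\[
\|v\|_\Sigma^2\le\max\Big\{t\|v\|^2,\ \frac{\|\X v\|^2}{\beta N}\Big\}\qquad\text{for all }v\in\R^p .
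\]
\end{Lemma}

\begin{proof}
If $\|v\|_\Sigma\ge1$, the wSBA with $k=1$ gives $\PP\{|\langle X,v\rangle|\le\kappa\}\le\cL\kappa$. By independence and the choice of $\beta$, it follows that $\E e^{-\|\X v\|^2/2}\le e^{-6\beta N}$.

Let $T$ be the diagonal matrix with entries $(\beta N\max\{\lambda_j,t\})^{-1/2}$, and put $A=\X T$, $B=\Sigma^{1/2}T$. Each row of $A$ has expected squared norm $\cN(t)/(\beta N)\le\beta$. Suppose that $v$ violates the claim, and normalize it so that $\|v\|_\Sigma=1$. Then $x=T^{-1}v$ satisfies
\[
\|Bx\|=1,\qquad\|x\|^2\le\beta N(\|v\|_\Sigma^2+t\|v\|^2)\le2\beta N,\qquad\|Ax\|^2\le\beta N .
\]
By Lemma \ref{lem_avg}, the square of the probability that such a $v$ exists is at most $\sqrt2\,e^{3\beta N}e^{\beta N/2}e^{-6\beta N}\le4e^{-2\beta N}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}(ii)]
Since $\cN(t^*)<\cN(\tau)$, we have $t^*>\tau$. Thus $t^*\beta^2N\ge t^*\cN(t^*)\ge\tau\cN(\tau)\ge4\tau N$, and so $4\sigma^2/\beta\le t^*\sigma^2/\tau\le t^*\rho^2$. On the event \eqref{eq_event}, the vector $v=\hat\alpha-\alpha^*$ has $\|v\|\le\rho$ and $\X v=\xi$. If the event of Lemma \ref{lem_pred} with $t=t^*$ also occurs, then
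\[
\|v\|_\Sigma^2\le\max\{t^*\rho^2,\ 4\sigma^2/\beta\}=t^*\rho^2.\qedhere
\]
\end{proof}

It remains to translate the theorem into the parameters of \cite{shang}.

\begin{proof}[Proof of Corollary \ref{cor_shang}]
Apply Theorem \ref{thm_main} with $\tau=\bar\lambda$. We may assume $\rho>0$.

(a) For $0<r\le\sqrt{\lambda_1}\,\rho$, the set $H_{r,\rho}$ contains $0$ and $re_1/\sqrt{\lambda_1}$, so $d_q(H_{r,\rho})\ge r>\zeta_2r$. Hence $r_2^*\ge\sqrt{\lambda_1}\,\rho$, and this is at least $\|\hat\alpha-\alpha^*\|_\Sigma$ on the event of part (i).

(b) For a class $F$, the definition of $\tilde\Lambda$ is
\[
\tilde\Lambda(F)=\sup_{f\in F}\sum_{s\ge s_0}2^{s/2}\|f-\pi_sf\|_{(u^22^s)}+2^{s_0/2}\sup_{f\in F}\|\pi_{s_0}f\|_{(u^22^{s_0})}.
\]
Here the $\pi_s$ are the nearest point maps of an optimal admissible sequence, $u\ge2$, and $\|f\|_{(k)}=\sup_{1\le l\le k}\|f\|_{L_l}/\sqrt l$. Each of these norms is at least $\|\cdot\|_{L_2}/\sqrt2$. With $L_2$ norms, the expression is the usual generic chaining upper bound for the gaussian mean width of $F$, up to an absolute constant \cite[Theorem 1.3 and (1.9)]{men}. Now $H_{r,\rho}$ contains the ellipsoid $\{v:\sum_j\max\{\lambda_j/r^2,\rho^{-2}\}v_j^2\le1\}$. So, for absolute constants $c',c>0$,
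\[
\tilde\Lambda(H_{r,\rho})\ge c'\,\E\Big(\sum_jg_j^2\min\{r^2,\lambda_j\rho^2\}\Big)^{1/2}\ge r\sqrt{c\,\cN(r^2/\rho^2)},
\]
the last step by Jensen's inequality in the variables $|g_j|$. Every $r$ in the set defining $r_1^*$ thus has $\cN(r^2/\rho^2)\le\zeta_1p/c\le\beta^2N$. Hence $r_1^*\ge\rho\sqrt{t^*}$, and part (ii) applies.
\end{proof}

\section{Discussion}\label{sec_disc}

\subsection{Why this condition on the spectrum?}\label{sub_cond}

\emph{The printed condition is never met.} Condition (3.2) of \cite{shang} asks for a $k$ with $\nu_k\ge0$, and $\nu$ is the first such value, where
\[
\nu_k=\frac{N(2-s^2)}{6}+\log p-p\log\Big(1+\frac ws\Big).
\]
In the notation of that paper $s=\sqrt{3c_0(1-\mathfrak R_k(\Sigma))-1}$, and $w$ is a quantity satisfying $w\ge\sqrt{\lambda_1/\bar\lambda}\ge1$. The expression makes sense only for $s>0$. Put $y=s^2+2$. Since $\log(1+1/s)\ge2/(2s+1)\ge2/y$,
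\[
\nu_k\le N(4-y)/6+\log p-2p/y .
\]
If $2<y\le4$, then $N\le p$ and $2/y\ge\frac12+\frac{4-y}8$ give $\nu_k\le\log p-5p/12<0$. If $y>4$, then $N\ge1$ gives $\nu_k\le\frac23-2\sqrt{p/3}+\log p\le\log3-\frac43<0$.

\medskip
\emph{Large effective rank implies \eqref{eq_cond}.} The effective rank used in \cite{shang} is
\[
R_{k,2}=\bigg(1-\frac{(k\sum_j\lambda_j^4)^{1/2}}{\sum_j\lambda_j^2}\bigg)R_k,\qquad R_k=\frac{(\sum_{j>k}\lambda_j)^2}{\sum_{j>k}\lambda_j^2}.
\]
By Cauchy--Schwarz the bracket is at most $\sum_{j>k}\lambda_j^2/\sum_j\lambda_j^2$, so $R_{k,2}\le R_0\le p$. With $x_j=\lambda_j/\bar\lambda$, Cauchy--Schwarz also gives
\[
\cN(\bar\lambda)\ge\sum_j\frac{x_j}{1+x_j}\ge\frac{p^2}{p+p^2/R_0}\ge\frac{R_0}2 .
\]
So \eqref{eq_cond} holds whenever $R_{k,2}>2KN$ for some $k$.

\medskip
\emph{Condition \eqref{eq_cond} is necessary up to the constant.} Let $Z$ be any isotropic vector, let $\alpha^*=0$, and let $\xi$ be standard gaussian and independent of $\X$. Suppose that $\cN(\tau)\le N/2$. At most $N/2$ columns of $\X$ have $\lambda_j>\tau$; let $\Pi$ be the projection onto their orthogonal complement in $\R^N$. Every interpolant $\alpha$ satisfies
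\[
\|\Pi\xi\|^2=\langle\Pi\xi,\X\alpha\rangle\le\|\X^T\Pi\xi\|\,\|\alpha\| .
\]
Given $\X$, the left side is chi-squared with at least $N/2$ degrees of freedom, so it exceeds $cN$ with probability at least $3/4$. Also $\E\|\X^T\Pi\xi\|^2\le N\sum_{\lambda_j\le\tau}\lambda_j\le N\tau\cN(\tau)$. By Markov's inequality, with probability at least $1/2$ every interpolant has
\[
\|\alpha\|\ge\frac{c}{2\sqrt\tau}\sqrt{\frac N{\cN(\tau)}} .
\]
Taking $\tau=\bar\lambda$, the radius \eqref{eq_rho} can be valid with probability above $1/2$ only if $\cN(\bar\lambda)\ge c(C)N$.

\subsection{Prediction error without the diameter term}\label{sub_p}

For sub-gaussian inputs, the example in \cite{shang} sets $r_2^*=0$ and keeps $\zeta_1$ constant, which gives $(r^*)^2\lesssim\rho^2\bar\lambda/\zeta_1$. This variant of the prediction bound is false when $p/N$ is large.

Take the spectrum of Subsection \ref{sub_ex} with $1\le p\varepsilon<N$ and $p\ge2N+4$. Let $Z$ be gaussian, $\xi=0$ and $\alpha^*=e_k$ with $k=\lceil\log(N/(p\varepsilon))\rceil$. Then $\rho=1$ and $p\varepsilon/(eN)\le\lambda_k\le2p\varepsilon/N$. Let $x$ be the $k$th column of $\X$ and $S=\X\X^T-xx^T$. The Sherman--Morrison formula gives
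\[
1-\hat\alpha_k=\frac1{1+x^TS^{-1}x}.
\]
We have $S\succeq\varepsilon GG^T$, where $G$ is an $N\times(p-1)$ standard gaussian matrix independent of $x$, and $\E(GG^T)^{-1}=I/(p-N-2)$. Hence $\E\,x^TS^{-1}x\le2p/(p-N-2)\le4$. With probability at least $1/2$, therefore,
\[
\|\hat\alpha-\alpha^*\|_\Sigma^2\ge\frac{\lambda_k}{81}\ge\frac{p\varepsilon}{81eN},
\]
whereas $\rho^2\bar\lambda/\zeta_1\le2\varepsilon/\zeta_1$. So $\zeta_1\lesssim N/p$ is necessary in Corollary \ref{cor_shang}(b), and the rate $\varepsilon\log(1/\varepsilon)$ of Subsection \ref{sub_ex} is sharp.

\end{document}
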